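# Worst Case Complexity of Direct Search with Simple Decrease under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst case complexity of the classical form of direct search, in which the iterates lie on integer lattices and any decrease is accepted, for smooth convex functions of $n\ge2$ variables. The number of iterations that coordinate search needs to bring the norm of the gradient, or the error in function values, below $\epsilon$ is $\Theta(\epsilon^{-n})$ when polling in a fixed order and $\Theta(\epsilon^{1-n})$ under complete polling. The exponent $n-1$ cannot be lowered by any polling rule, by step size expansions, or by adding finitely many integer directions. The $\mathcal O(\epsilon^{-1})$ bound known under sufficient decrease thus fails without it for every $n\ge3$.

Strong convexity removes this growth of the exponent. In each fixed dimension we prove a bound of $\mathcal O(\kappa^2\log(1/\epsilon))$, where $\kappa$ is the condition number, and no smaller power of $\kappa$ is valid in all dimensions. We also show that the known $\mathcal O(\epsilon^{1-p})$ bound for forcing functions of order $p\ge2$ is attained.

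**Keywords:** Derivative-free optimization, pattern search, integer lattices, simple decrease, worst case complexity, convexity.

## 1 Introduction

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is convex with a Lipschitz continuous gradient, and its solution by directional direct search. Such a method polls the points $x_k+\alpha_kd$, for $d$ in a positive spanning set, moves to one that is good enough, and reduces $\alpha_k$ if there is none.

In the oldest of these methods, coordinate or compass search, and in generalized pattern search [1, 13], any point of lower value is good enough. Convergence then rests on the fact that the iterates lie on a lattice. The alternative is to ask for a decrease of at least $\rho(\alpha_k)$, for a forcing function $\rho$. The two strategies lead to similar asymptotic results [10].

Worst case complexity (WCC) theory has been developed for the second strategy. Vicente [14] proved a bound of $\mathcal O(\epsilon^{-2})$ iterations for smooth functions. Dodangeh and Vicente [4] obtained $\mathcal O(\epsilon^{-1})$ under convexity and a linear rate under strong convexity. Konečný and Richtárik [11] simplified these analyses, and Dodangeh, Vicente, and Zhang [5] showed that no choice of directions improves the order of $n$ in the resulting bounds. See [7] for a survey.

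For lattices, the closest result is due to Dolan, Lewis, and Torczon [6]. It gives a local r-linear rate along the unsuccessful iterations, without bounding the work done between them. To our knowledge, it has not been known whether sufficient decrease is needed for gradient-like complexity or is only convenient for proving it.

We show that it is needed, and we find the exact cost of omitting it. The orders for coordinate search in a fixed dimension $n\ge2$ are as follows.

| Acceptance and polling | Convex | Strongly convex |
|---|---|---|
| sufficient decrease [4] | $\mathcal O(\epsilon^{-1})$ | $\mathcal O(\log(1/\epsilon))$ |
| simple decrease, fixed order | $\Theta(\epsilon^{-n})$ | $\mathcal O(\kappa^2\log(1/\epsilon))$ |
| simple decrease, complete polling | $\Theta(\epsilon^{1-n})$ | $\mathcal O(\kappa^2\log(1/\epsilon))$ |
| simple decrease, any rule | $\Omega(\epsilon^{1-n})$ | $\Omega(\kappa^{2-1/\lfloor n/4\rfloor})$ for $n\ge8$ |

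The main result is the lower bound for arbitrary polling rules (Theorem 3.3). Its proof builds a convex function on which every sequence of improving moves has to simulate a counter with $n-1$ digits.

Three ingredients have antecedents elsewhere. Counters and long paths are familiar in discrete local search [3, 8], where they give bounds exponential in the number of variables. Here the number of variables is fixed and the path must be compatible with convexity. Building smooth convex counterexamples from nested convex sets is the approach of Bolte and Pauwels [2], of which we need only an elementary finite version. The upper bound under strong convexity adapts Hilbert's cube lemma [9], in the density form of Szemerédi [12].

Section 2 states the algorithm and recalls what is known. Section 3 treats convex functions and Section 4 strongly convex ones. Section 5 returns to sufficient decrease, and Section 6 concludes.

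Norms are Euclidean unless indicated, $e_i$ is the $i$-th coordinate vector, $D_\oplus=\{\pm e_1,\dots,\pm e_n\}$, and $a_+=\max\{a,0\}$. We write $L_f(x_0)=\{x:f(x)\le f(x_0)\}$ and $f_*=\min f$.

## 2 Direct search and its known WCC bounds

**Algorithm 2.1 (Direct search on an integer lattice)**

**Initialization.** Choose $x_0$, $\alpha_0>0$, an integer $\tau\ge2$, a finite positive spanning set $D\subset\mathbb Z^n\setminus\{0\}$, and a function $\rho\ge0$.

**For** $k=0,1,2,\dots$

1. **Poll step.** Choose a positive spanning set $D_k\subset D$. If some $d\in D_k$ satisfies $f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k)$, select one such direction $d_k$, set $x_{k+1}=x_k+\alpha_kd_k$, and call the iteration successful. Otherwise set $x_{k+1}=x_k$.
2. **Step size update.** Set $\alpha_{k+1}=\alpha_k$ after a success and $\alpha_{k+1}=\alpha_k/\tau$ otherwise.

*Simple decrease* is the case $\rho\equiv0$, which is assumed in Sections 3 and 4. A *polling rule* is any way of choosing $D_k$ and $d_k$. *Complete polling* selects a poll point of least value. *Polling in a fixed order* takes $D_k=D$ and selects the first acceptable direction from a list that never changes. We say that *expansions are allowed* if, after a success, the step size may be multiplied by any nonnegative integer power of $\tau$.

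The positive constants $c$, $C$, $K$, and those implied by $\mathcal O$, $\Omega$, and $\Theta$, depend only on $n$, $D$, and $\tau$ (and on $p$ in Section 5). The values of $c$ and $C$ may change from line to line. The threshold meant by "$\epsilon$ sufficiently small" may also depend on the other parameters, but not on $f$.

Let $\mathcal F(\nu,R)$ be the class of convex functions on $\mathbb R^n$ with $\nu$-Lipschitz gradient and $\operatorname{diam}L_f(x_0)\le R$. For these functions,

$$f(x)-f_*\le R\|\nabla f(x)\|,\qquad x\in L_f(x_0). \tag{1}$$

Let $k_\epsilon$ be the first $k$ with $\|\nabla f(x_k)\|\le\epsilon$. We will bound $k_\epsilon$ from above, and the time to reach $f(x_k)-f_*\le R\epsilon$ from below. By (1), each bound then applies to both criteria.

Since $D$ is finite, there is $\mathrm{cm}_{\min}>0$ such that, for every $g$ and $k$, some $d\in D_k$ satisfies $-g^\top d\ge \mathrm{cm}_{\min}\|g\|\|d\|$. The following estimate is standard.

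**Theorem 2.1 ([6, 10])** *Let $\nabla f$ be $\nu$-Lipschitz and $\rho\equiv0$. If iteration $k$ is unsuccessful, then*

$$\|\nabla f(x_k)\|\le\omega\nu\alpha_k,\qquad\text{where}\quad \omega=\frac{\max_{d\in D}\|d\|}{2\,\mathrm{cm}_{\min}}. \tag{2}$$

When $\rho(t)=\mathcal Ct^p$ with $p\ge2$, it is shown in [4, Section 4.2] that $k_\epsilon$ grows at most like $\epsilon^{1-p}$ on $\mathcal F(\nu,R)$. For small $\epsilon$, the number of successful iterations among these is

$$\mathcal O\!\left(\frac{R\,(\nu+2\mathcal C\alpha_0^{p-2})^p}{\mathcal C}\,\epsilon^{1-p}\right). \tag{3}$$

This estimate degenerates as $\mathcal C\to0$ or $p\to\infty$, so it says nothing about simple decrease.

## 3 WCC of direct search with simple decrease for convex functions

Throughout this section $n\ge2$.

### 3.1 Upper bounds

Under complete polling, a step either gives a large decrease or finishes off a line of the lattice.

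**Lemma 3.1** *Let $f$ be convex and differentiable, and let iteration $k$ be successful under complete polling. Then at least one of the following holds:*

*(a) $f(x_k)-f(x_{k+1})\ge \mathrm{cm}_{\min}\alpha_k\|\nabla f(x_{k+1})\|$;*

*(b) for some $d\in D_k\setminus\{d_k\}$, the point $x_{k+1}$ minimizes $f$ over the progression $x_{k+1}+\alpha_k(d_k-d)\mathbb Z$.*

**Proof.** Let $g=\nabla f(x_{k+1})$. Nonzero integer vectors have norm at least one, so some $d\in D_k$ satisfies $-g^\top d\ge \mathrm{cm}_{\min}\|g\|$. If $g^\top d_k\le g^\top d$, then (a) follows from $f(x_k)-f(x_{k+1})\ge-\alpha_kg^\top d_k$.

Otherwise the convex function $\psi(t)=f(x_{k+1}+t\alpha_k(d_k-d))$ has $\psi'(0)>0$, and so $\psi(1)>\psi(0)$. Complete polling gives $\psi(-1)=f(x_k+\alpha_kd)\ge\psi(0)$. Hence $0$ minimizes $\psi$ over $\mathbb Z$. □

**Theorem 3.1** *Let $f\in\mathcal F(\nu,R)$ and let $\epsilon$ be sufficiently small. Then $k_\epsilon\le C(\nu R/\epsilon)^n$ for every polling rule, and $k_\epsilon\le C(\nu R/\epsilon)^{n-1}$ under complete polling.*

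**Proof.** Call *stage $i$* the set of iterations with step size $a_i=\alpha_0\tau^{-i}$. Let $I$ be the first index with $\omega\nu a_I\le\epsilon$. Then $R/a_I\le\tau\omega\nu R/\epsilon$, and $I$ grows only logarithmically in $1/\epsilon$.

The successes of stages $0,\dots,I$ produce distinct points of $L_f(x_0)\cap(x_0+a_I\mathbb Z^n)$, a set with at most $(R/a_I+1)^n$ elements. By (2), $k_\epsilon$ is reached by the end of stage $I$. This familiar count proves the first bound.

Now let polling be complete. Stage $0$ has at most $(R/\alpha_0+1)^n$ iterations, a number independent of $\epsilon$. Consider a stage $i$ with $1\le i\le I$.

Its iterates lie in a discrete cube of the lattice $x_0+a_i\mathbb Z^n$ with at most $R/a_i+1$ points per side. For an integer vector $v\ne0$, at most $\|v\|_1(R/a_i+1)^{n-1}$ progressions of difference $a_iv$ meet this cube, as one sees by counting their last points in it. Function values decrease strictly at successes, so no progression occurs twice in alternative (b). Summing over $v=d_k-d$ and over the stages, (b) occurs $\mathcal O((R/a_I)^{n-1}+I)$ times.

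Next let $E_k=f(x_k)-f_*+R\epsilon$. If $k+1<k_\epsilon$, then (1) gives $\|\nabla f(x_{k+1})\|\ge E_{k+1}/(2R)$. Alternative (a) therefore implies

$$\ln E_k-\ln E_{k+1}\ \ge\ \ln\Big(1+\frac{\mathrm{cm}_{\min}a_i}{2R}\Big)\ \ge\ \Big(1+\frac{2R}{\mathrm{cm}_{\min}a_i}\Big)^{-1}.$$

Applying (1) and (2) at the end of stage $i-1$ shows that $R\epsilon\le E_k\le R\epsilon\,\tau^{I-i+2}$ during stage $i$. The number of these occurrences of (a) is thus at most

$$\sum_{i=1}^I\Big(1+\frac{2R}{\mathrm{cm}_{\min}a_i}\Big)(I-i+2)\ln\tau=\mathcal O\big(I^2+R/a_I\big).$$

Adding the counts and the unsuccessful iterations gives the second bound. □

### 3.2 Convex functions with a prescribed ranking

The examples will be built on $\mathbb Z^n$, in a region of size $N$, and then rescaled.

**Lemma 3.2** *Let $K\ge1$ and let $\epsilon$ be sufficiently small. There are $\alpha=\alpha_0\tau^{-i}$, with $i\ge1$, and a multiple $N$ of $4$ such that*

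$$\frac{16K^2\epsilon}{\nu}<\alpha\le\frac{16\tau K^2\epsilon}{\nu},\qquad \frac{R}{2K\alpha}\le N\le\frac{R}{K\alpha}.$$

*Let $\varphi$ be convex with $K$-Lipschitz gradient and $\operatorname{diam}L_\varphi(y_0)\le KN$, and put*

$$f(x)=\frac{\nu\alpha^2}{K}\,\varphi(y),\qquad y=y_0+\frac{x-x_0}{\alpha}. \tag{4}$$

*Then $f\in\mathcal F(\nu,R)$, and $\varphi(y)-\varphi_*\ge N/8$ implies $f(x)-f_*>R\epsilon$.*

**Proof.** The existence of $\alpha$ and $N$ and the membership of $f$ are immediate. Finally, $\nu\alpha^2N/(8K)\ge\nu\alpha R/(16K^2)>R\epsilon$. □

Note that $N=\Theta(\nu R/\epsilon)$. Under simple decrease, a run on $f$ is the same as a run on $\varphi$ started at $y_0$ with step size $\tau^i$.

Only comparisons matter to the algorithm, so we describe $\varphi$ by an ordering. A *convex ranking* of a finite set $Y\subset\mathbb R^n$ assigns to each $y\in Y$ a finite list $(\psi_1(y),\psi_2(y),\dots)$. Each $\psi_i$ is a convex function on $\mathbb R^n$. The choice of $\psi_i$, and the decision to end the list, may depend only on the preceding entries. Lists are compared lexicographically, and a smaller list means a lower *rank*.

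**Lemma 3.3** *Let $N\ge4$. Let $P\subset\mathbb R^n$ be a box with integer vertices and sides at most $2N$, one of whose coordinates, denoted by $\zeta$, ranges over $[0,N]$. Consider a convex ranking of $Y=P\cap\mathbb Z^n$ with first entry $-\zeta$. There is a convex function $\varphi$ with $7$-Lipschitz gradient such that, for all $y\in Y$:*

*(i) if $y'\in Y$ has lower rank than $y$, then $\varphi(y')<\varphi(y)$;*

*(ii) if $v\in\mathbb Z^n$ and $\operatorname{dist}(y+v,P)\ge\max\{1,\zeta(v)-1\}$, then $\varphi(y+v)>\varphi(y)$;*

*(iii) $\operatorname{diam}L_\varphi(y)\le2(\sqrt n+1)N$, and $\varphi(y)-\varphi_*\ge N/8$ if $\zeta(y)\le N/2$.*

**Proof.** No $y\in Y$ is a convex combination of points of lower rank. Indeed, suppose $y=\sum_j\theta_jy_j$ is one, with all $\theta_j>0$. If all the $y_j$ share their first $i-1$ entries with $y$, then

$$\max_j\psi_i(y_j)\le\psi_i(y)\le\sum_j\theta_j\psi_i(y_j),$$

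so they share the $i$-th entry too. By induction all the lists coincide, a contradiction.

Number the distinct ranks in increasing order, and let $S_i$ be the convex hull of the points of rank at most $i$. A point of rank $a$ lies in $S_i$ exactly when $i\ge a$. Set

$$h=\sum_iw_i\operatorname{dist}(\cdot,S_i)^2,$$

choosing $w_1,w_2,\ldots>0$ successively so that

$$w_a\operatorname{dist}(y,S_a)^2>(\operatorname{diam}P)^2\sum_{i<a}w_i\qquad\text{for all }y\in Y\setminus S_a.$$

Then $h$ is smaller at points of rank $a$ than at points of higher rank. The squared distance to a closed convex set is convex with $2$-Lipschitz gradient. After scaling all the weights down, we may assume that $\nabla h$ is $1$-Lipschitz and $h<1$ on $Y$. Define

$$\varphi=-\zeta+3\operatorname{dist}(\cdot,P)^2+h.$$

Property (i) holds because $-\zeta$ is the first entry. Under the hypothesis of (ii), $3\operatorname{dist}(y+v,P)^2\ge\zeta(v)+1$, while $h$ decreases by less than one.

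For (iii), a point at distance $\delta$ from $P$ has value at least $-N-\delta+3\delta^2$. Since $\varphi(y)<1$, we have $\delta\le N$ on $L_\varphi(y)$. If $\zeta(y)\le N/2$, comparison with a point of $Y$ where $\zeta=N$ gives $\varphi(y)-\varphi_*\ge N/2-1\ge N/8$. □

We will apply Lemma 3.3 after a unimodular change of variables independent of $N$. The hypotheses of Lemma 3.2 then hold with a constant $K$.

In both examples $N$ is a multiple of $4$, and the coordinates $z_1,z_2,\dots$ act as the digits of a counter. Let

$$r=r(z)=\text{the largest }j\ge2\text{ with }z_j\text{ odd},$$

with $r=1$ if there is no such $j$. An odd value of $z_r$, $r\ge2$, is an instruction to reset the lower digits.

### 3.3 A lower bound for polling in a fixed order

**Theorem 3.2** *Let $D=D_\oplus$ be polled in any fixed order. For $\epsilon$ sufficiently small, there is $f\in\mathcal F(\nu,R)$ such that $f(x_k)-f_*>R\epsilon$ for all $k\le c(\nu R/\epsilon)^n$.*

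**Proof.** By reversing and permuting axes, we may assume that each $e_j$ is polled after $-e_j$ and after $\pm e_i$ for all $i<j$. Use the coordinates $z_1=y_1-y_n$ and $z_j=y_j$ for $j\ge2$. The move $e_n$ thus raises $z_n$ and lowers $z_1$ by one. Apply Lemma 3.3 with $P=[-1,N]\times[0,N]^{n-1}$, $\zeta=z_n$, and the convex ranking

$$\big(-z_n,\ \dots,\ -z_r,\ |z_1|+\dots+|z_{r-1}|\big).$$

Start at $z=(0,\dots,0,1)$. For an integer $t\ge2$, the move $te_n$ ends at distance at least $t-1$ from $P$. Every other coordinate move of length $t$ either raises the rank or leaves $P$ without raising $z_n$. All these moves are rejected, so the step size drops to one before the iterate changes.

With unit steps the iterates stay in $P$. Within $P$, the rank is lowered by the moves $e_j$ with $j\ge r$, and by the moves $\pm e_j$ with $j<r$ that reduce $|z_j|$. All other moves raise it. In view of the polling order, the algorithm acts as follows.

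- If $r=1$, it increments the first digit that is less than $N$.
- If $r\ge2$, it brings $z_1,\dots,z_{r-1}$ to zero and then increments $z_r$.

These moves do stay in $P$, since $z_1\in\{0,N\}$ whenever $e_n$ is called for.

The run therefore visits, in lexicographic order, all points of $P$ with even digits and $z_n\ge2$. At least $(N/4)^n$ of them have $z_n\le N/2$. Lemmas 3.3(iii) and 3.2 finish the proof. □

### 3.4 A lower bound for all polling rules

In the previous example a good move is nearly always available, and the polling order overlooks it. We now give up one dimension to make such moves unavailable.

**Theorem 3.3** *Let $D\subset\mathbb Z^n\setminus\{0\}$ be any finite set containing $D_\oplus$. For $\epsilon$ sufficiently small, there is $f\in\mathcal F(\nu,R)$ such that every run of Algorithm 2.1 with simple decrease and $D_\oplus\subset D_k\subset D$, expansions being allowed, satisfies*

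$$f(x_k)-f_*>R\epsilon\qquad\text{for all }k\le c\,(\nu R/\epsilon)^{n-1}.$$

One function serves for all runs, so the polling rule may be randomized or may even know $f$. A search step confined to mesh points within a bounded number of step lengths of $x_k$ is covered by enlarging $D$.

**Proof.** Let $m=n-1$, $B=\max_{d\in D}\|d\|_\infty$, $U=16B$, and $u_j=U^j$. Use the coordinates

$$z_j=y_j\quad(1\le j\le m),\qquad s=y_n+\sum_{j=1}^mu_jy_j.$$

Let $N$ be large compared with $u_m$, and take $P=[0,N]^m\times[-u_m,0]$ and $\zeta=z_m$. Advancing digit $j$ raises $s$ by about $u_j$, which is possible within $P$ only when $s$ is low. The ranking will let $s$ get that low only when the lower digits have done their work.

*The ranking.* If $r=1$, let $\ell$ be the first index with $z_\ell<N$ (and $\ell=m$ if there is none). The list is then

$$\big(-z_m,\ \dots,\ -z_1,\ (-u_\ell-s)_+,\ s\big).$$

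If $r\ge2$, let $\ell=r$. The list is then

$$\Big(-z_m,\ \dots,\ -z_r,\ (-u_r-s)_+,\ \Big(-u_r-s+\frac{u_r}{2N}\max_{i<r}z_i\Big)_+,\ \sum_{i<r}z_i,\ \pm s\Big),$$

where the last sign is $+$ if the sum is zero and $-$ otherwise. This is a convex ranking. We call the entries of the form $(\cdot)_+$ *floors*. Take $\varphi$ from Lemma 3.3 and start at the origin.

*Step 1: at each point of $Y$ with $z_m<N$, some unit coordinate move lowers the rank.* If $s<-u_\ell$, the move $e_n$ lowers the first floor. Assume from now on that $s\ge-u_\ell$.

Suppose that $r=1$, or that the digits below $r$ vanish. If $s>-u_\ell$, the move $-e_n$ lowers the last entry and changes no other. If $s=-u_\ell$, the move $e_\ell$ leads to $s=0$, stays in $P$, and lowers the entry $-z_\ell$.

Suppose instead that $z_i>0$ for some $i<r$. If $s<0$, the move $e_n$ lowers the second floor if that is positive, and the last entry if not. If $s=0$, the move $-e_i$ leads to $s=-u_i\ge-u_r/2$. Both floors remain zero and the sum decreases.

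*Step 2: properties of accepted moves.* Consider a move $v=td$, written in the original coordinates $y$, with $d\in D$ and $t$ a positive integer. Its *level* is the largest $j\le m$ with $v_j\ne0$, or $0$ if there is none. A move of level $j\ge1$ has $|v_i|\le B|v_j|$ for all $i$, and $B(1+U+\dots+U^{j-1})\le u_j/8$. Hence

$$\text{a move of level }j\text{ with }v_j>0\text{ raises }s\text{ by at least }\tfrac78v_ju_j. \tag{5}$$

A move from $Y$ with $v_m\ge2$ ends at $s\ge\frac38v_mu_m\ge v_m$. By Lemma 3.3(ii), every move leaving $P$ is therefore rejected. Combined with Step 1, this shows that while $z_m<N$ the iterates lie in $Y$, the step size is a positive integer, and a further success will occur.

By Lemma 3.3(i), accepted moves do not raise the rank. This has two consequences.

(A) An accepted move of level $i\ge r$ has $v_i>0$, so (5) applies to it.

(B) If $r\le j$ and $z_j<N$, an accepted move of level less than $j$ takes $s$ to a value at least $\min\{s,-u_j\}$.

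For levels at least $r$, (B) follows from (A). A move of level less than $r$ preserves $r$ and $\ell$ and cannot increase $(-u_\ell-s)_+$. Since $\ell\le j$, (B) holds in this case too.

*Step 3: counting.* We prove the following claim by induction on $j=1,\dots,m$.

> From an iterate with $r\le j$, $z_j\le N/3$, $z_m\le N/2$, and $s\ge-u_{j+1}/8$, the run reaches $z_j>N/2$ before any higher digit changes, and it makes at least $(N/24)^j$ moves to do so.

While $z_j\le N/2$, moves of level at most $j$ preserve $r\le j$ and, by (A) and (B), the inequality $s\ge-u_{j+1}/8$. An accepted move of higher level would then make $s$ positive by (5), which is impossible. Since $Y$ is finite, the run reaches $z_j>N/2$ with the higher digits unchanged.

As long as $s<-u_j$, the value of $s$ does not decrease, and each unit gained by $z_j$ adds at least $\frac78u_j$ to it. Since $s\le0$ always, the inequality $s\ge-u_j$ is reached before $z_j$ has gained $U$ units. It persists by (A) and (B). From then on (5) forces $v_j=1$ in every move of level $j$. Thus $z_j$ takes every integer value in $[N/3+U,\,N/2]$, which proves the claim for $j=1$.

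Let $j\ge2$, and let $a$ be an even integer in $[N/3+U+2,\,N/2]$. For large $N$ there are at least $N/24$ such integers.

The move that takes $z_j$ from $a-2$ to $a-1$ ends with $r=j$ and $s\ge-u_j/8$, so both floors are zero. They stay zero while $z_j=a-1$, because they come immediately after $-z_j$ in the list.

By (5), the move that takes $z_j$ from $a-1$ to $a$ starts at a point with $s\le-\frac78u_j$. The vanishing of the second floor at that point gives

$$\frac{u_j}{2N}\max_{i<j}z_i\le u_j+s\le\frac{u_j}8,\qquad\text{that is,}\qquad\max_{i<j}z_i\le\frac N4.$$

This move therefore ends with $r\le j-1$, $z_{j-1}\le N/4+B\le N/3$, and $s\ge-u_j/8$. By the induction hypothesis, at least $(N/24)^{j-1}$ moves are made while $z_j=a$. Summing over $a$ proves the claim.

The origin satisfies the hypotheses of the claim for $j=m$. Hence $z_m\le N/2$ at all iterations $k<(N/24)^m$, and the theorem follows from Lemmas 3.3(iii) and 3.2. □

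An iteration costs at most $|D|$ function evaluations, and each success evaluates $f$ at a new iterate. The three theorems can therefore be summarized as follows.

**Corollary 3.1** *Let $\epsilon$ be sufficiently small. Over $\mathcal F(\nu,R)$, the worst case number of iterations, or of function evaluations, needed to reach $\|\nabla f(x_k)\|\le\epsilon$, or to reach $f(x_k)-f_*\le R\epsilon$, is*

- *$\Theta((\nu R/\epsilon)^n)$ when $D_\oplus$ is polled in a fixed order;*
- *$\Theta((\nu R/\epsilon)^{n-1})$ under complete polling with $D_\oplus\subset D_k\subset D$.*

*No polling rule with $D_\oplus\subset D_k\subset D$ attains a smaller order than complete polling.*

For perspective, a grid of spacing $\delta$ covering $x_0+[-R,R]^n$ contains a point with $f-f_*\le n\nu\delta^2/8$. Exhaustive search thus reaches the accuracy $R\epsilon$ in $\mathcal O((\nu R/\epsilon)^{n/2})$ evaluations. For $n\ge3$, this is better than the worst case of coordinate search.

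## 4 Global rate of direct search with simple decrease under strong convexity

Let $f$ now be $\mu$-strongly convex with $\nu$-Lipschitz gradient and minimizer $x_*$, and put $\kappa=\nu/\mu$. Counting lattice points bounds the length of each stage after the first by $\mathcal O(\kappa^n)$. In contrast with Section 3, this count is far from sharp when $n$ is large.

### 4.1 Upper bound

The reason is that a long lattice walk with bounded steps cannot be in convex position.

**Lemma 4.1** *There is an integer $H$, depending only on $n$ and $D$, with the following property. If $y_0,\dots,y_H\in\mathbb Z^n$ are distinct and $y_{t+1}-y_t\in D$ for all $t$, then one of these points lies in the convex hull of the others.*

**Proof.** Let $B=\max_{d\in D}\|d\|_\infty$, $g_0=1$, $g_{j+1}=(5Bg_j)^{n+1}$, and $H=g_{n+1}$. For $j=0,\dots,n+1$ we construct nonzero vectors $w_1,\dots,w_j$ and a set $A_j\subset\{0,\dots,H\}$, with $|A_j|\ge H/g_j+1$, such that

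$$y_t+\sum_{i\in J}w_i\ \text{ is a point of the walk for all }t\in A_j\text{ and }J\subset\{1,\dots,j\}.$$

Take $A_0=\{0,\dots,H\}$. Given $A_j$, there are at least $H/g_j$ gaps between its consecutive elements, and their total length is at most $H$. So at least $H/(2g_j)$ of them have length at most $2g_j$. The displacement of the walk across such a gap is nonzero and has at most $(5Bg_j)^n$ possible values. One value $w_{j+1}$ therefore occurs at least $2H/g_{j+1}\ge H/g_{j+1}+1$ times. Let $A_{j+1}$ consist of the left ends of those gaps.

Fix $t\in A_{n+1}$. All vertices of the polytope $Z=y_t+\sum_{i=1}^{n+1}[0,1]w_i$ are points of the walk. Take a nontrivial relation $\sum_i\eta_iw_i=0$, and consider the point of the walk

$$y=y_t+\sum_{\eta_i>0}w_i.$$

If $y$ were a vertex of $Z$, it would be the unique maximizer over $Z$ of some linear function $b^\top x$. Then $b^\top w_i>0$ when $\eta_i>0$, and $b^\top w_i<0$ otherwise. This gives $\sum_i\eta_ib^\top w_i>0$, a contradiction. So $y$ is a convex combination of vertices of $Z$, all different from $y$. □

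Simple decrease thus implies sufficient decrease over blocks of iterations.

**Lemma 4.2** *If iterations $k,\dots,k+H-1$ are successful, then $f(x_{k+H})\le f(x_k)-\frac\mu2\alpha_k^2$.*

**Proof.** By Lemma 4.1, one of the points $x_k,\dots,x_{k+H}$ is a convex combination $x=\sum_j\theta_jx_j$ of the others, each of which is at distance at least $\alpha_k$ from it. By monotonicity and strong convexity,

$$f(x_{k+H})\le f(x)\le\sum_j\theta_j\Big(f(x_j)-\frac\mu2\|x_j-x\|^2\Big)\le f(x_k)-\frac\mu2\alpha_k^2.\qquad\square$$

**Theorem 4.1** *Let $M=H((\omega\tau\kappa)^2+1)$. For any polling rule, the first unsuccessful iteration $k_0$ satisfies $k_0\le H\big(2(f(x_0)-f_*)/(\mu\alpha_0^2)+1\big)$, and for $k>k_0$,*

$$\frac\mu2\|x_k-x_*\|^2\le f(x_k)-f_*\le\frac{(\omega\tau\nu\alpha_0)^2}{2\mu}\,\tau^{-2(k-k_0)/M}.$$

*Moreover, $k_\epsilon\le k_0+M\lceil\log_\tau(\omega\nu\alpha_0/\epsilon)\rceil$ for $\epsilon<\omega\nu\alpha_0$.*

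**Proof.** The bound on $k_0$ follows from Lemma 4.2. Apply (2) and the inequality $f-f_*\le\|\nabla f\|^2/(2\mu)$ at the end of stage $i-1$. This gives

$$f(x_k)-f_*\le\frac{(\omega\tau\nu a_i)^2}{2\mu}\qquad\text{throughout stage }i\ge1.$$

By Lemma 4.2, the stage contains at most $(\omega\tau\kappa)^2$ disjoint blocks of $H$ successes, and so at most $M$ iterations. Iteration $k$ therefore belongs to a stage $i\ge(k-k_0)/M$, which proves the rate. The last assertion follows from (2). □

### 4.2 Sharpness of the exponent

The weights in Lemma 3.3 give no useful control on the size of each decrease. We need a second counter, which uses more variables but descends at a guaranteed pace.

Let $m\ge2$, and let $L\le N$ be positive multiples of $4$. Put $L_1=\dots=L_{m-1}=L$, $L_m=N$, and $Q_j=\prod_{i\le j}\{0,\dots,L_i\}$. Two points of $Q_j$ are *neighbors* if they differ by a unit coordinate step.

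Define $T_j:Q_j\to\mathbb Z$ and numbers $\Lambda_j$, starting from $T_1(t)=t_1$ and $\Lambda_1=L$. For $j\ge2$, write $t_j=2q+g$ with $g\in\{0,1\}$. Let $t'=(t_1,\dots,t_{j-1})$ if $q$ is even, and $t'=(L-t_1,\dots,L-t_{j-1})$ if $q$ is odd. Set

$$\begin{aligned}T_j(t)&=q(\Lambda_{j-1}+2)+T_{j-1}(t')+g\,\big[1-2(\Lambda_{j-1}-T_{j-1}(t'))\big],\\ \Lambda_j&=\tfrac12L_j(\Lambda_{j-1}+2)+\Lambda_{j-1}.\end{aligned}\tag{6}$$

**Lemma 4.3** *One has $T_j\le\Lambda_j$. There is a path of neighbors from $0$ to $(L_1,\dots,L_j)$ along which $T_j$ takes the values $0,1,\dots,\Lambda_j$. Every neighbor of a point of the path, other than its successor, has a smaller value of $T_j$ than that point.*

**Proof.** This is clear for $j=1$. For $j\ge2$, induction gives

$$T_j(t)\le q(\Lambda_{j-1}+2)+\Lambda_{j-1}+g\le\Lambda_j. \tag{7}$$

In each layer $t_j=2q$, let $t'$ follow the path in $Q_{j-1}$. Then, unless $t_j=L_j$, increase $t_j$ twice, which returns $t'$ to $0$. By (6), $T_j$ gains one at each step. The path ends where stated because $L_j/2$ is even.

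Within a layer, $T_j$ is an increasing function of $T_{j-1}(t')$, so neighbors in the same layer are covered by induction. At a path point with $t_j$ odd, the two remaining neighbors are its predecessor and its successor. At a path point with $t_j$ even, lowering $t_j$ lowers $T_j$ by (7). Raising $t_j$ changes $T_j$ by $1-2(\Lambda_{j-1}-T_{j-1}(t'))$, which is negative unless this is the next step of the path. □

Write $\Lambda=\Lambda_{m-1}+2$. Then $\Lambda=\Theta(L^{m-1})$ and $\Lambda_m\ge N\Lambda/2$.

**Lemma 4.4** *Let $n\ge4m$ and $\sigma=1/\max\{N,L\Lambda\}$. There are a constant $K$, independent of $L$ and $N$, a function $\varphi$ on $\mathbb R^n$, and a path $0=y_0,y_1,\dots,y_{\Lambda_m}$ of unit coordinate steps such that:*

*(i) $\varphi$ is $(\sigma/K)$-strongly convex, $\nabla\varphi$ is $K$-Lipschitz, and $\operatorname{diam}L_\varphi(0)\le KN$;*

*(ii) $\varphi(y_{k+1})\le\varphi(y_k)-1/(2\Lambda)$, and every other coordinate move of positive integer length from $y_k$ increases $\varphi$;*

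*(iii) $\varphi(y_k)-\varphi_*\ge N/4$ for $k\le N\Lambda/4$.*

**Proof.** We may take $n=4m$, since further variables can be handled by adding their squares to $\varphi$.

*Encoding the digits.* Split $y$ into blocks $y^1,\dots,y^m\in\mathbb R^4$. Let $t_j(y)$ be the sum of the entries of $y^j$, and put

$$\lambda^j_0=1+y^j_4-y^j_1,\qquad\lambda^j_i=y^j_i-y^j_{i+1}\quad(i=1,2,3).$$

Call $y\in\mathbb Z^n$ *admissible* if all $\lambda_i^j\ge0$ and $t(y)\in Q_m$. Then $y^j_1\ge\dots\ge y^j_4\ge y^j_1-1$, so $y^j$ is determined by $t_j$, with $y_4^j=\lfloor t_j/4\rfloor$. Moreover $\lambda^j_i$ equals $1$ if $i\equiv t_j\pmod4$, and $0$ otherwise. Admissible points correspond bijectively to $Q_m$, and unit coordinate steps between them correspond to neighbors. Let $(y_k)$ correspond to the path of Lemma 4.3.

*A convex extension of $-T_m/\Lambda$.* Fix a residue class $b\in\{0,1,2,3\}^m$ of $t$ modulo $4$. It determines all the parities in the recursion (6), so $T_m$ agrees on it with an affine function $T^b$. By induction on $j<m$, the affine pieces of $T_j$ are $\mathcal O(L^j)$ in absolute value on $[0,L]^j$. Hence

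$$T^b(t)=\tfrac12\Lambda t_m+E^b(t_1,\dots,t_{m-1}),\qquad|E^b|\le C_1\Lambda\ \text{ on }[0,L]^{m-1},$$

with $C_1$ depending only on $m$. Define

$$G(y)=\max_b\Big\{-\frac{T^b(t(y))}{\Lambda}+(2C_1+1)\sum_{j=1}^m\big(\lambda^j_{b_j}-1\big)\Big\}.$$

The gradients of the affine functions in braces are bounded in norm by a constant $C_2$. At an admissible point, the function of its own class equals $-T_m/\Lambda$ and exceeds all the others by at least one. So $G$ is affine within distance $1/(2C_2)$ of that point.

Let $\tilde G$ be the convolution of $G$ with a smooth, even probability density supported in the ball of that radius. Then $\tilde G$ is convex and $C_2$-Lipschitz, its gradient is Lipschitz with a constant depending only on $m$, and $\tilde G=-T_m/\Lambda$ at admissible points. Set

$$\varphi=\tilde G+(C_2+1)\,\Pi+\sigma\sum_{j=1}^m\Big(y_4^j-\frac{L_j}4\Big)^2,$$

where

$$\Pi=\sum_{j=1}^m\Big[\sum_{i=0}^3\lambda^j_i(\lambda^j_i-1)+\operatorname{dist}(t_j,[0,L_j])^2\Big].$$

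Every term of $\Pi$ is nonnegative on $\mathbb Z^n$ and vanishes at admissible points.

*Proof of (i).* The bound on the Lipschitz constant is clear. Strong convexity holds because $(\lambda_1^j,\lambda_2^j,\lambda_3^j,y_4^j)$ are linear coordinates on block $j$ and $\sigma\le1$. The functions $(\lambda_1^j,\lambda_2^j,\lambda_3^j,t_j)$ are also linear coordinates, so $\Pi\ge c\|y\|^2-CN^2$. Together with $\tilde G\ge-C_2\|y\|$ and $\varphi(0)\le mN$, this gives $\|y\|=\mathcal O(N)$ on $L_\varphi(0)$.

*Proof of (ii).* Consider a coordinate move of integer length $l\ge1$ from $y_k$. If $l\ge2$, some $\lambda_i^j$ becomes at most $1-l$, so the new point is inadmissible and $\Pi\ge l(l-1)\ge l$ there. If $l=1$ and the new point is inadmissible, again $\Pi\ge l$. The first and last terms of $\varphi$ decrease by at most $C_2l$ and $\sigma Nl/2\le l/2$, respectively. Thus $\varphi$ increases in both cases.

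It remains to consider unit moves to admissible points. By Lemma 4.3, $\tilde G$ decreases by $1/\Lambda$ for the move to $y_{k+1}$, and increases by at least $1/\Lambda$ for any other. A move in a block $j<m$ changes the last term of $\varphi$ by at most $\sigma L/2\le1/(2\Lambda)$. In block $m$, lowering $t_m$ cannot decrease that term. Raising $t_m$ changes it only if $t_m\equiv3\pmod4$, in which case the move leads to $y_{k+1}$ and the term decreases.

*Proof of (iii).* We have $\varphi(y_k)\ge-k/\Lambda$ and $\varphi(y_{\Lambda_m})=-\Lambda_m/\Lambda\le-N/2$. □

**Theorem 4.2** *Let $n\ge8$, $m=\lfloor n/4\rfloor$, and $D=D_\oplus$, and let $\kappa=\nu/\mu$ be sufficiently large. There is a $\mu$-strongly convex function with $\nu$-Lipschitz gradient such that, for every polling rule, $k_0=0$ and*

$$\|\nabla f(x_k)\|\ge c\,\nu\alpha_0\qquad\text{for all }k\le c\,\kappa^{2-1/m}.$$

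**Proof.** In Lemma 4.4, let $L$ be the largest multiple of $4$ with $K^2L\Lambda\le\kappa$, and let $N=L\Lambda$. Then $N=\Theta(\kappa)$ and $\Lambda=\Theta(\kappa^{1-1/m})$. Define $f$ by (4) with $y_0=0$ and $\alpha=\alpha_0/\tau$. Its gradient is $\nu$-Lipschitz, and its modulus of strong convexity is at least $\nu/(K^2N)\ge\mu$.

By (ii), the first iteration is unsuccessful and the run then follows the path. During the first $N\Lambda/4$ steps, (i), (iii), and (1) give $\|\nabla\varphi\|\ge1/(4K)$. Hence $\|\nabla f\|\ge\nu\alpha/(4K^2)$ at those iterates. □

The factor $\kappa^2$ in Theorem 4.1 therefore cannot be replaced, in all dimensions, by any smaller power of $\kappa$.

## 5 A comparison with sufficient decrease

Every step of the path in Lemma 4.4 gives a known decrease. The path can therefore be tuned to pass a sufficient decrease test narrowly.

**Theorem 5.1** *Let $\rho(t)=\mathcal Ct^p$ with $p\ge2$, and let $n\ge4\lfloor p\rfloor$ and $D=D_\oplus$. If $p=2$, assume that $\nu/\mathcal C$ is sufficiently large. For $\epsilon$ sufficiently small, there is $f\in\mathcal F(\nu,R)$ such that, for every polling rule, expansions being allowed,*

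$$f(x_k)-f_*>R\epsilon\qquad\text{for all }k\le c\,\frac{R\nu^p}{\mathcal C}\,\epsilon^{1-p}.$$

**Proof.** Let $m=\lfloor p\rfloor$. Take $K$ from Lemma 4.4, and then $\alpha$ and $N$ from Lemma 3.2. Let $L$ be the largest multiple of $4$ for which

$$\Lambda<\frac{\nu\alpha^{2-p}}{2K\mathcal C}.$$

The hypotheses ensure that a positive such $L$ exists, and $\Lambda=\Theta(\nu\alpha^{2-p}/\mathcal C)$. As $\epsilon\to0$, $L$ is of order $\alpha^{-(p-2)/(m-1)}$ and $N$ is of order $\alpha^{-1}$. Since $p-2<m-1$, we have $L\le N$ for small $\epsilon$.

Define $f$ by (4). Each step of the path decreases $f$ by at least $\nu\alpha^2/(2K\Lambda)>\mathcal C\alpha^p$, and so is accepted. All other coordinate moves whose length is a multiple of $\alpha$ increase $f$. The run must therefore follow the path. By Lemmas 4.4(iii) and 3.2, $f(x_k)-f_*>R\epsilon$ for all $k\le N\Lambda/4$, and

$$N\Lambda\ \ge\ c\,\frac{\nu R}\epsilon\cdot\frac\nu{\mathcal C}\Big(\frac\epsilon\nu\Big)^{2-p}=c\,\frac{R\nu^p}{\mathcal C}\,\epsilon^{1-p}.\qquad\square$$

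When also $\nu\ge\mathcal C\alpha_0^{p-2}$, this matches (3) in $\epsilon$, $\nu$, $R$, and $\mathcal C$ simultaneously. In particular, the factor $\nu^2$ in the bound of [4] for $p=2$ cannot be removed.

## 6 Conclusions

The two ways of globalizing direct search differ greatly in worst case cost. On smooth convex functions, a quadratic forcing function gives the exponent $1$ in $1/\epsilon$. A forcing function of order $p\ge2$ gives exactly $p-1$ once $n\ge4\lfloor p\rfloor$. With simple decrease, the exponent is $n$ for a fixed polling order and $n-1$ for the best polling rule. Coordinate search with simple decrease therefore admits no bound of order $\epsilon^{-a}$ with $a$ independent of the dimension. Under strong convexity, the lattice itself enforces a sufficient decrease over blocks of iterations, and the power of the condition number never exceeds two.

These results concern exponents in a fixed dimension. We have not optimized the constants, and the number $H$ of Lemma 4.1 is very large. The slow functions depend on the accuracy and on the initial mesh, so they say nothing about typical behavior. The upper bounds assume that the step size is never expanded, and the lower bounds assume that the coordinate directions are polled. Lower bounds for minimal positive bases, and for mesh adaptive methods with infinitely many directions, are not addressed here.
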